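# PROGRESSIVE DECOUPLING OF LINKAGES WITH ELICITABLE STABILITY IN PLACE OF MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar proved that the progressive decoupling algorithm solves a linkage problem when monotonicity can be elicited by penalizing departures from the linkage subspace. We obtain convergence, globally and locally, from a weaker property called elicitable stability, in which a Lyapunov function that need not be quadratic compensates for a bounded lack of monotonicity.

For the sum of a Lipschitz mapping and a convex subgradient mapping with calm multipliers, the strong form of this property holds exactly when the solution is an exponentially stable equilibrium of the flow of the linked problem. The algorithm then converges for every sufficiently large fixed proximal parameter, without monotonicity, a Minty condition or an objective function. In finite dimensions with a polyhedral convex term, calmness is automatic, and local exponential stability is necessary and sufficient for local linear convergence that is uniform over large proximal parameters. One consequence is global linear convergence of progressive hedging, with a large parameter, for finite-scenario stochastic variational inequalities over boxes whose Jacobians are bounded and uniformly diagonally dominant.

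**Keywords:** *linkage problems, progressive decoupling, progressive hedging, nonmonotone variational inequalities, splitting, elicitable stability, projected dynamical systems, converse Lyapunov theorems*

## 1 Introduction

Convergence proofs for decomposition methods usually show either that the distance to a solution decreases or that a merit function built from an objective decreases. A nonmonotone equilibrium problem may allow neither argument, even when its natural adjustment dynamics lead quickly to a solution. We show that, under a condition on multipliers which always holds for polyhedral constraints, exponential stability of those dynamics is enough for the progressive decoupling algorithm of Rockafellar [17]. The algorithm itself is left unchanged.

Let $H$ be a real Hilbert space, $S$ a closed subspace, and $P$, $P^\perp$ the projections onto $S$, $S^\perp$. The letters $x,v,\xi$ will denote elements of $S$, and $u,y$ elements of $S^\perp$. The *linkage problem* for $T:H\rightrightarrows H$ is to

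$$\text{find } \bar x\in S,\ \bar y\in S^\perp \text{ with } \bar y\in T(\bar x). \tag{1.1}$$

**Progressive Decoupling Algorithm.** *Fix $r>e\ge0$. Given $x^\nu\in S$ and $y^\nu\in S^\perp$, find $\hat x^\nu\in H$ with*

$$0\in T(\hat x^\nu)-y^\nu+r(\hat x^\nu-x^\nu), \tag{1.2}$$

*and put*

$$x^{\nu+1}=P\hat x^\nu,\qquad y^{\nu+1}=y^\nu-(r-e)P^\perp\hat x^\nu. \tag{1.3}$$

The case $e=0$ includes Spingarn's method [21] and progressive hedging [19, 20]. The main theorem of [17] assumes that (1.1) is solvable and that monotonicity is *elicited*, meaning that $T+eP^\perp$ is maximal monotone, globally or around a solution pair. It concludes that the iterates converge weakly, globally or locally, with nonincreasing distance to their limit in the norm given by

$$\|(x,y)\|_{r,e}^2=\|x\|^2+\frac{\|y\|^2}{r(r-e)}. \tag{1.4}$$

Later work has supplied rates, variable metrics and inexact steps under monotonicity or elicited monotonicity [2, 5, 18]. The furthest extension beyond that assumption for general $T$, to our knowledge, is due to Evens, Latafat and Patrinos [8]. They analyze a relaxed algorithm under the semimonotonicity condition

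$$\langle v+y-\bar y,\,x+u-\bar x\rangle\ge-\mu\|u\|^2-\rho\|v\|^2\quad\text{when } v+y\in T(x+u), \tag{1.5}$$

imposed globally or locally. With $\mu,\rho\ge0$ in this sign convention, they need $\mu<r<1/\rho$, hence $\mu\rho<1$. Their argument still rests on a decreasing Hilbert distance.

For nonconvex minimization, descent arguments are available in [7], with a modified algorithm, and in [13], for fixed-parameter ADMM. These depend on having an objective function. The non-Euclidean Douglas–Rachford theorem of [6] requires both mappings to be Lipschitz, which excludes the normal cone to a proper subspace.

Our hypothesis is a dissipation inequality in the spirit of Willems [22].

**Definition 1: elicitation of stability.** *Let $(\bar x,\bar y)$ solve (1.1). Consider a level $e_0\ge0$, a self-adjoint $Q:S\to S$ with $0\le Q\le e_0I$, constants $a,b,\sigma>0$, and a function $V:S\to\mathbb R$ that is Lipschitz on bounded sets and satisfies*

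$$a\|x-\bar x\|^2\le V(x)\le b\|x-\bar x\|^2. \tag{1.6}$$

*These data elicit stability globally at $(\bar x,\bar y)$ if*

(i) *$T+e_0P^\perp+QP$ is maximal monotone, and*

(ii) *whenever $r>e_0$ and $v+y\in(T+e_0P^\perp)(x+u)$,*

$$r\big[V(x+v/r)-V(x)\big]+\langle y-\bar y,u\rangle\ge\sigma\langle x-\bar x,Q(x-\bar x)\rangle. \tag{1.7}$$

*They elicit it locally if* (i) *holds relative to a neighborhood of $(\bar x,\bar y+Q\bar x)$, and* (ii) *holds for $(x+u,v+y)$ in a neighborhood of $(\bar x,\bar y)$ independent of $r$. The elicitation is strong if the right side of (1.7) can be replaced by $\sigma\|x-\bar x\|^2$.*

**Theorem 1: convergence.** *Let stability be elicited at $(\bar x,\bar y)$ at level $e_0$, and let $r>e\ge0$ satisfy $r+e>2e_0$.*

(a) *If the elicitation is global, then from any $(x^0,y^0)$ the vectors $\hat x^\nu$ are uniquely determined, $(x^\nu,y^\nu)$ converges weakly to a solution of (1.1), and*

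$$E^\nu=V(x^\nu)+\frac{\|y^\nu-\bar y\|^2}{2r(r-e)}\quad\text{is nonincreasing.} \tag{1.8}$$

(b) *If it is local, the same holds for $(x^0,y^0)$ near enough to $(\bar x,\bar y)$, with $\hat x^\nu$ the unique solution of (1.2) in a fixed neighborhood of $\bar x$.*

(c) *If it is also strong, then $\sum_{\nu\ge1}\|x^\nu-\bar x\|^2\le rE^0/\sigma$. In particular $x^\nu\to\bar x$ in norm.*

For $Q=0$ and $V=\frac12\|\cdot-\bar x\|^2$, the left side of (1.7) equals $\langle v+y-\bar y,x+u-\bar x\rangle+\|v\|^2/2r$. Elicited monotonicity, whether global, local or strong, is therefore a case of Definition 1. Taking $e=e_0$ recovers the convergence in [17, Theorem 1], apart from its supplementary estimate (1.15). The range $r+e>2e_0$ is the one that [8] gives in that case. It admits $e=0$.

The principal task is to determine when a suitable $V$ exists. We do so for

$$T=F+\partial h,\qquad F:H\to H \text{ Lipschitz},\quad h \text{ proper, lsc and convex}. \tag{1.9}$$

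Variational inequalities correspond to taking $h$ to be the indicator $\delta_C$ of a closed convex set. Let $h_S$ be the restriction of $h$ to $S$, with subgradients taken in $S$, and let $D=\operatorname{cl}\operatorname{dom}h_S$. The *linked flow* is

$$-\dot\xi\in T_S(\xi),\qquad T_S=PF+\partial h_S. \tag{1.10}$$

It has a unique trajectory $\Phi_t\xi_0$ from each $\xi_0\in D$. For $h=\delta_C$ it is the projected dynamical system [15] of $F$ on $C\cap S$.

**Definition 2: exponential stability and calm multipliers.** *Let $(\bar x,\bar y)$ solve (1.1) for (1.9). The point $\bar x$ is globally (locally) exponentially stable if there are $K,\lambda>0$ with*

$$\|\Phi_t\xi-\bar x\|\le K\exp(-\lambda t)\|\xi-\bar x\| \tag{1.11}$$

*for all $t\ge0$ and all $\xi\in D$ (near $\bar x$). Multipliers are calm at $(\bar x,\bar y)$ if for each finite $c>0$ there is $\kappa$ such that, whenever $v\in T_S(x)$ and $\|x-\bar x\|\le c$,*

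$$\text{some } y\in S^\perp \text{ has } v+y\in T(x) \text{ and } \|y-\bar y\|\le\kappa(\|x-\bar x\|+\|v\|). \tag{1.12}$$

*They are uniformly calm if one $\kappa$ serves for all $c$.*

**Theorem 2: elicitability from the flow.** *Let $(\bar x,\bar y)$ solve (1.1) for (1.9), with multipliers calm there.*

(a) *If they are uniformly calm, stability can be elicited strongly and globally if and only if $\bar x$ is globally exponentially stable.*

(b) *Stability can be elicited strongly and locally if and only if $\bar x$ is locally exponentially stable.*

(c) *Let $\bar x$ be locally exponentially stable. Let $X\subset S$ be a compact set on which $h$ is bounded and from which all trajectories tend to $\bar x$. Then there are $e_0$, $V$ and $\sigma,\delta>0$ such that the conclusions of Theorem 1*(a),(c) *hold whenever*

$$r>e\ge0,\qquad r+e>2e_0,\qquad \operatorname{dist}(x^0,X)\le\delta,\qquad \|y^0-\bar y\|\le\delta\sqrt{r(r-e)}.$$

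Part (c) replaces the unspecified small neighborhood in [17] by a region read off from the flow. For fixed $e$ and large $r$, no good initial multiplier is needed.

Exponential stability is also necessary for the algorithm, in the following sense. Put $Y=T(\bar x)\cap S^\perp$ and

$$\Delta^\nu=\|x^\nu-\bar x\|^2+\frac{\operatorname{dist}(y^\nu,Y)^2}{r(r-e)}.$$

For fixed $e\ge0$, call the convergence *uniformly linear near* $(\bar x,\bar y)$ if there are $K,\lambda,\delta>0$ such that, for all sufficiently large $r$,

$$\Delta^\nu\le K\Big(\frac r{r+\lambda}\Big)^{\nu}\Delta^0\ \text{ for all }\nu\quad\text{when } \|(x^0,y^0)-(\bar x,\bar y)\|_{r,e}\le\delta. \tag{1.13}$$

**Theorem 3: exact conditions for uniformly linear convergence.** *Let $H$ be finite-dimensional, let $(\bar x,\bar y)$ solve (1.1) for (1.9), and fix $e\ge0$.*

(a) *If $h$ is polyhedral, multipliers are uniformly calm. Convergence is then uniformly linear near $(\bar x,\bar y)$ if and only if $\bar x$ is locally exponentially stable.*

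(b) *If $Y=\{\bar y\}$, convergence is uniformly linear near $(\bar x,\bar y)$ if and only if $\bar x$ is locally exponentially stable and, for some $\kappa$,*

$$\|y-\bar y\|\le\kappa(\|z-\bar x\|+\|v\|)\quad\text{for all }(z,v+y)\in\operatorname{gph}T\text{ near }(\bar x,\bar y). \tag{1.14}$$

*Condition (1.14) implies that multipliers are calm.*

(c) *If $h$ is polyhedral or (1.14) holds, the levels $e_0$ obtained from Theorem 2*(a),(c) *can be chosen so that all the resulting sequences $(x^\nu,y^\nu)$ converge R-linearly.*

For a first comparison, take $h=0$ and $F$ of class $\mathcal C^1$ in finite dimensions. Elicitable monotonicity forces $\nabla F(\bar x)$ to be positive semidefinite on $S$. Local exponential stability asks instead that the eigenvalues of $P\nabla F(\bar x)|_S$ have positive real parts.

Section 5 gives a problem that is covered globally here but violates (1.5), even locally, whenever $\mu\rho<1$. Our results do not subsume [8], which treats relaxation and does not assume (i). Also, the stability in Theorems 2 and 3 makes $\bar x$ an isolated solution, although $\bar y$ need not be unique.

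Several ingredients are classical. Lemma 1 is a converse Lyapunov construction of Yoshizawa's type; see [11]. Such functions were used to study discretizations in [12] and were regularized by inf-convolution in [4]. Transferring stability from a centralized process to a distributed one is also the theme of the singular perturbation approach in [3]. What must be overcome here is that $T$ is multivalued and its multipliers can jump as constraints become active. We handle this by comparing each iteration with a trajectory that is pulled toward the new iterate, as in an observer.

## 2 Justification of convergence under elicited stability

Replacing $T$ by $T(\bar x+\cdot)-\bar y$ translates the iterates, so we take $(\bar x,\bar y)=(0,0)$ in Sections 2–4. For a given iteration write

$$\tau=r-e,\qquad x=x^{\nu+1},\qquad u=P^\perp\hat x^\nu,\qquad v=r(x^\nu-x^{\nu+1}). \tag{2.1}$$

Then $x+v/r=x^\nu$, and (1.2)–(1.3) give

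$$v+y^{\nu+1}\in(T+eP^\perp)(x+u). \tag{2.2}$$

Since $y^\nu=y^{\nu+1}+\tau u$, every $\tilde y\in S^\perp$ satisfies

$$\langle y^{\nu+1}-\tilde y,u\rangle=\frac{\|y^\nu-\tilde y\|^2-\|y^{\nu+1}-\tilde y\|^2}{2\tau}-\frac\tau2\|u\|^2. \tag{2.3}$$

**Proof of Theorem 1.** Suppose first that the elicitation is global. Put $A=T+e_0P^\perp+QP$ and $\beta=(r+e)/2-e_0>0$, and note that $r>e_0$. The mapping $T+rI$ is the sum of $A$ and the bounded linear mapping $rI-e_0P^\perp-QP\ge(r-e_0)I$. It is therefore maximal strongly monotone, and its inverse is single-valued and Lipschitz on $H$. Thus (1.2) has a unique solution.

The vector $y=y^{\nu+1}+(e_0-e)u$ has $v+y\in(T+e_0P^\perp)(x+u)$. Putting $y$ in place of $y^{\nu+1}$ on the left of (2.3) changes the coefficient $\tau/2$ on the right to $\beta$. Hence (1.7) yields

$$r(E^\nu-E^{\nu+1})\ge\sigma\langle x,Qx\rangle+\beta\|u\|^2. \tag{2.4}$$

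This proves (1.8) and shows that $\sum_\nu\langle x^\nu,Qx^\nu\rangle<\infty$. In the strong case $\sigma\|x\|^2$ appears in (2.4) instead, and summation proves (c).

Let $Z$ be the set of solutions $(\tilde x,\tilde y)$ with $Q\tilde x=0$. It contains $(0,0)$. For such a pair $\tilde y\in A(\tilde x)$, while $v+Qx+y\in A(x+u)$. Monotonicity gives

$$\langle v,x-\tilde x\rangle+\langle y-\tilde y,u\rangle\ge-\langle x,Qx\rangle.$$

Write $\pi^\nu=(x^\nu,y^\nu)$ and $\tilde\pi=(\tilde x,\tilde y)$. Expanding the first term and using (2.3) for the second, we get

$$\frac r2\|\pi^{\nu+1}-\tilde\pi\|_{r,e}^2+\frac{\|v\|^2}{2r}+\beta\|u\|^2\le\frac r2\|\pi^\nu-\tilde\pi\|_{r,e}^2+\langle x,Qx\rangle.$$

The last term is summable. Consequently $\|\pi^\nu-\tilde\pi\|_{r,e}$ converges for every $\tilde\pi\in Z$, and $u$, $v$ and $Qx$ tend to $0$ in norm.

Let $(x',y')$ be a weak cluster point of $\pi^\nu$. Then $Qx'=0$. Along a subsequence, the points $(x+u,\,v+Qx+y)\in\operatorname{gph}A$ converge weakly to $(x',y')$. The inner product of their two components is $\langle v+Qx,x\rangle+\langle y,u\rangle$, which tends to $0=\langle x',y'\rangle$. We may therefore pass to the limit in the monotonicity inequality against any point of $\operatorname{gph}A$. Maximality gives $y'\in A(x')=T(x')$, so $(x',y')\in Z$. Opial's lemma completes (a).

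For (b) we localize as in Pennanen [16] and [17]. Extend the local portion of $A$ to a maximal monotone $\tilde A$. By local maximality, the graph of $\tilde T=\tilde A-e_0P^\perp-QP$ agrees with that of $T$ near $(0,0)$. Run the algorithm on $\tilde T$.

If $E^\nu$ is below a small enough threshold, then (1.6) and the Lipschitz continuity of $(\tilde T+rI)^{-1}$ put $(x+u,v+y)$ in the region where (1.7) is valid. Hence (2.4) holds and $E^{\nu+1}$ is below the same threshold. The argument above used (1.7) only at the iterates, so it applies. For a small threshold, the limit lies where the two graphs agree and therefore solves (1.1). Finally, when $\pi^\nu$ is small, any small solution of (1.2) for $T$ also solves it for $\tilde T$, which gives local uniqueness. □

## 3 Elicitability and its meaning in dynamics

Assume (1.9). Dividing $T$, $r$, $e$ and the multipliers by a positive constant leaves $x^\nu$ and the norm (1.4) unchanged, and only rescales time in (1.10). After also moving a constant from $F$ into $\partial h$, we may assume

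$$F \text{ is 1-Lipschitz},\qquad F(0)=0,\qquad h\ge h(0)=0. \tag{3.1}$$

Then $T+I$ and $T_S+I$ are maximal monotone.

We use the following facts from Brezis [1, Theorem 3.6 and Proposition 3.12]. For Lipschitz $G:S\to S$, the inclusion $0\in\dot\xi+G(\xi)+\partial h_S(\xi)$ has a unique continuous solution from each $\xi(0)\in D$. On compact subintervals of $(0,\infty)$, and of $[0,\infty)$ if $\xi(0)\in\operatorname{dom}h_S$, both $\xi$ and $h(\xi)$ are absolutely continuous and $\dot\xi$ is square integrable. Moreover $\frac d{dt}h(\xi)=-\langle\dot\xi+G(\xi),\dot\xi\rangle$ almost everywhere.

These facts apply to the flow pulled toward a point $x\in S$ with strength $s\ge0$:

$$\dot\xi=g-w,\qquad w\in T_S(\xi),\qquad g=s(x-\xi). \tag{3.2}$$

Along such a trajectory we write $q=\|\xi\|+\|w\|$. Monotonicity of $T_S+I$ and Gronwall's inequality give, for $\xi'\in D$,

$$\|\xi(t)-\Phi_t\xi'\|\le\exp(t)\Big(\|\xi(0)-\xi'\|+\int_0^t\|g\|\Big). \tag{3.3}$$

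Also, almost everywhere,

$$\begin{aligned}\frac d{dt}h(\xi)=\langle w-PF(\xi),g-w\rangle&\le-\tfrac12\|w\|^2+\tfrac32\|\xi\|^2+\tfrac32\|g\|^2\\&\le-\tfrac14q^2+2\|\xi\|^2+2\|g\|^2.\end{aligned} \tag{3.4}$$

**Lemma 1: a Lyapunov function for the flow.** *Suppose either that $0$ is globally exponentially stable, or that it is locally so and $X\ni0$ is as in Theorem 2*(c). *Then there are $\alpha\in(0,1]$, $\ell\ge1$, $c\in(0,\infty]$ and an $\ell$-Lipschitz function $N$ on $D$ with $N(0)=0$, $N\ge\|\cdot\|$ and*

$$N(\Phi_t\xi)\le\exp(-\alpha t)N(\xi)\quad\text{when } t\ge0,\ N(\xi)<c. \tag{3.5}$$

*In the first case $c=\infty$. In the second, $c<\infty$ and $h+(2/\alpha)N^2\le c^2/16$ on $X$.*

**Proof.** Consider the second case. Let (1.11) hold for $\|\xi\|<c_0$, with constants $K_0\ge1$ and $\lambda=2\alpha\le2$. Each point of $X$, together with a neighborhood of it in $D$, is carried at some time into the open ball of radius $c_0/(2K_0)$. By compactness there is $t_0$ with $\|\Phi_t\xi\|<c_0/2$ for all $\xi\in X$ and $t\ge t_0$.

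Let $\Omega=\bigcup_{t\ge0}\Phi_t(X)$ and $\delta_0=\exp(-t_0)c_0/2$. If $\xi\in D$ and $\operatorname{dist}(\xi,\Omega)<\delta_0$, then $\|\Phi_{t_0}\xi\|<c_0$ by (3.3). For such $\xi$, with $K=K_0\exp((1+2\alpha)t_0)$,

$$\|\Phi_t\xi\|\le K\exp(-2\alpha t)\|\xi\|\quad\text{for all } t\ge0. \tag{3.6}$$

For $\Lambda>0$ put $c=\Lambda\delta_0$ and $\omega(\xi)=\|\xi\|+\Lambda\operatorname{dist}(\xi,\Omega)$. Since $0\in\Omega$, we have $\omega\le(1+\Lambda)\|\cdot\|$. In the first case (3.6) holds on all of $D$ for suitable $K$ and $\alpha$, and we take $\Lambda=0$, $\omega=\|\cdot\|$ and $c=\infty$.

In both cases choose $\theta>0$ with $(1+\Lambda)K\exp(-\alpha\theta)\le1$, and define

$$N(\xi)=\max_{0\le t\le\theta}\exp(\alpha t)\,\omega(\Phi_t\xi).$$

Then $N\ge\omega$ and $N(0)=0$, and by (3.3) $N$ is Lipschitz with $\ell=(1+\Lambda)\exp((1+\alpha)\theta)$. If $N(\xi)<c$, then (3.6) applies and gives $\exp(\alpha t)\omega(\Phi_t\xi)\le\|\xi\|$ for $t\ge\theta$. Thus $\exp(\alpha t)\omega(\Phi_t\xi)\le N(\xi)$ for all $t\ge0$, and (3.5) follows from the semigroup property. On $X$ we have $N\le K\|\cdot\|$ regardless of $\Lambda$, so the last claim holds for large $\Lambda$. □

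Put $W=h+(2/\alpha)N^2$ and $\gamma=2+2\ell^2/\alpha^2$. Apply (3.3) and (3.5) to a trajectory of (3.2) over a short interval beginning at $t$. For almost every $t$ with $N(\xi(t))<c$, this gives

$$\frac d{dt}N(\xi)\le-\alpha N(\xi)+\ell\|g\|. \tag{3.7}$$

Therefore $\frac d{dt}N^2\le-\alpha N^2+\ell^2\|g\|^2/\alpha$. Combining this with (3.4), we obtain for the same $t$

$$\frac d{dt}W(\xi)\le-\tfrac14q^2+\gamma\|g\|^2. \tag{3.8}$$

The next estimate connects the flow with points of $\operatorname{gph}T$ that violate the linkage. It does not assume stability.

**Lemma 2: comparison over one step.** *Let $r>0$, $e\ge0$ and $v+y\in(T+eP^\perp)(x+u)$. Let $\xi$ solve (3.2) from $\xi_0\in\operatorname{dom}h_S$, and suppose (1.12) is valid with constant $\kappa$ at the points $\xi(t)$, $0\le t\le1/r$. Then, with $d=x-\xi$,*

$$\begin{aligned}\tfrac12\|d(1/r)\|^2\le{}&\tfrac12\|x+v/r-\xi_0\|^2+\frac{\langle y,u\rangle}r-\frac{\|v\|^2}{4r^2}\\&+\int_0^{1/r}\Big[(1-s)\|d\|^2+(1-e)\|u\|^2+\kappa q\|u\|+\frac{\|\dot\xi\|^2}r\Big]dt.\end{aligned} \tag{3.9}$$

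**Proof.** For almost every $t$ there is $\eta\in S^\perp$ with $w+\eta\in T(\xi)$ and $\|\eta\|\le\kappa q$. Monotonicity of $T+I$ gives

$$\langle v-w,d\rangle+\langle y-eu-\eta,u\rangle\ge-\|d\|^2-\|u\|^2.$$

Since $\dot d=w-sd$, it follows that

$$\frac d{dt}\tfrac12\|d\|^2\le\langle v,d\rangle+\langle y,u\rangle+(1-s)\|d\|^2+(1-e)\|u\|^2+\kappa q\|u\|.$$

Let $J=\int_0^{1/r}\|\dot\xi\|^2$. Then $\|d(t)-d(0)\|^2\le J/r$ on the interval, so

$$\int_0^{1/r}\langle v,d\rangle\,dt\le\frac{\langle v,d(0)\rangle}r+\frac{\|v\|^2}{4r^2}+\frac Jr.$$

Integrate the differential inequality and use

$$\tfrac12\|d(0)\|^2+\frac{\langle v,d(0)\rangle}r=\tfrac12\|d(0)+v/r\|^2-\frac{\|v\|^2}{2r^2}.\qquad\square$$

We can now exhibit $V$. It is the Moreau envelope of a small multiple of $W$.

**Theorem 4: construction of the eliciting function.** *In the setting of Lemma 1, let $\kappa$ be a calmness constant for the radius $c$ (a uniform one if $c=\infty$). Define*

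$$\varepsilon=\frac1{9\gamma},\qquad e_0=2+\frac{32+4\kappa^2}\varepsilon,\qquad V(x)=\inf_{\xi\in\operatorname{dom}h_S}\Big\{\varepsilon W(\xi)+\tfrac12\|x-\xi\|^2\Big\}.$$

*Then $\sqrt V$ is Lipschitz and $\frac\varepsilon2\|x\|^2\le V(x)\le\frac12\|x\|^2$. Moreover, for $r>e_0$ and $v+y\in(T+e_0P^\perp)(x+u)$,*

$$r\big[V(x+v/r)-V(x)\big]+\langle y,u\rangle\ge\frac\varepsilon{16}\|x\|^2+\|u\|^2+\frac{\|v\|^2}{4r}, \tag{3.10}$$

*provided that*

$$\|x\|\le c,\qquad V(x+v/r)<\varepsilon c^2/4. \tag{3.11}$$

**Proof.** The function $\sqrt{2V}$ is an infimum of nonnegative 1-Lipschitz functions. The upper bound on $V$ comes from $\xi=0$. The lower bound follows from $W\ge N^2\ge\|\cdot\|^2$ and $\varepsilon\le\frac12$.

Take any $\xi_0\in\operatorname{dom}h_S$ with $\varepsilon W(\xi_0)+\frac12\|x+v/r-\xi_0\|^2<\varepsilon c^2/4$, and solve (3.2) from $\xi_0$ with $s=3$. We claim that $N(\xi)<c$ on $[0,1/r]$. This needs proof only for finite $c$. Then $N(\xi_0)<c/2$, and as long as $N(\xi)<c$, (3.7) gives $\frac d{dt}N\le3\ell(\|x\|+\|\xi\|)\le6\ell c$. The claim follows because $r>288\gamma>12\ell$.

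We may thus add $\varepsilon$ times the integral of (3.8) to (3.9), the latter taken with $e=e_0$. Since $\varepsilon\gamma\|g\|^2=\|d\|^2$ and $\|\dot\xi\|^2\le2q^2+18\|d\|^2$, the combined integrand is at most

$$-\frac\varepsilon4q^2-\|d\|^2+(1-e_0)\|u\|^2+\kappa q\|u\|+\frac{2q^2+18\|d\|^2}r.$$

Here $\kappa q\|u\|\le\frac\varepsilon{16}q^2+\frac{4\kappa^2}\varepsilon\|u\|^2$, while $2/r\le\varepsilon/16$ and $18/r\le\frac12$. As $\|x\|\le q+\|d\|$, the integrand is at most

$$-\frac\varepsilon8q^2-\frac12\|d\|^2-\|u\|^2\le-\frac\varepsilon{16}\|x\|^2-\|u\|^2.$$

Using $\xi(1/r)$ as a candidate in the definition of $V(x)$, we conclude that

$$V(x)\le\varepsilon W(\xi_0)+\tfrac12\|x+v/r-\xi_0\|^2+\frac1r\Big[\langle y,u\rangle-\frac\varepsilon{16}\|x\|^2-\|u\|^2-\frac{\|v\|^2}{4r}\Big].$$

By (3.11), the infimum of the first two terms over the admitted $\xi_0$ is $V(x+v/r)$. □

**Proof of Theorem 2.** *Sufficiency in* (a) *and* (b). Take $Q=I$, with $V$ and $e_0$ from Theorem 4, using $X=\{0\}$ in (b). The mapping $T+e_0P^\perp+P=(T+I)+(e_0-1)P^\perp$ is maximal monotone. Condition (3.11) is vacuous in (a). In (b) it holds for all small $x$ and $v$, independently of $r>e_0$. Hence (3.10) gives strong elicitation.

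*Part* (c). Adjoin $0$ to $X$, apply Theorem 4, and put $\delta=\sqrt\varepsilon\,c/4$. The stated starting points have

$$E^0\le\varepsilon c^2/16+\delta^2=\varepsilon c^2/8.$$

Monotonicity of $T+I$, together with $0\in T(0)$, gives

$$\|\hat x^\nu\|\le\frac{\|rx^\nu+y^\nu\|}{r-1}\le2\|(x^\nu,y^\nu)\|_{r,e}\le2\sqrt{2E^\nu/\varepsilon}. \tag{3.12}$$

So $E^\nu\le\varepsilon c^2/8$ implies $\|x^{\nu+1}\|\le c$ and $V(x^\nu)<\varepsilon c^2/4$. This is (3.11) for the elements (2.1), and (2.4) then gives $E^{\nu+1}\le E^\nu$. By induction (3.10) is available at every iteration, and the proof of Theorem 1(a),(c) applies.

*Necessity in* (a) *and* (b). Let $V$ be any function that elicits stability strongly, and let $\xi$ be a trajectory of (1.10), with $w=-\dot\xi$. For almost every $t$, calmness provides $\eta\in S^\perp$ with $w+\eta\in T(\xi)$ and $\|\eta\|\le\kappa q$. Suppose this graph point is within the scope of (ii). Apply the strong form of (1.7) with $u=0$ and let $r\to\infty$. Since $\xi(t)+w/r=\xi(t-1/r)+o(1/r)$ and $V$ is locally Lipschitz, we get for almost every such $t$

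$$\frac d{dt}V(\xi)\le-\sigma\|\xi\|^2\le-\frac\sigma bV(\xi). \tag{3.13}$$

With (1.6), this settles (a).

For (b) we must know that $q$ is small. We claim that, for a constant $M$,

$$q(t)\le M\|\xi(t-1)\|\quad\text{for almost every } t>1. \tag{3.14}$$

By a shift of time it suffices to treat $t=1$, assuming that $\dot\xi(1)$ exists. The value of $M$ may increase from line to line. By (3.3), $\|\xi\|\le M\|\xi(0)\|$ on $[0,1]$. The subgradient inequality gives

$$h(\xi)\le\langle w-PF(\xi),\xi\rangle\le-\frac d{dt}\tfrac12\|\xi\|^2+\|\xi\|^2,$$

so $h(\xi(t_1))\le M\|\xi(0)\|^2$ for some $t_1\in(0,\frac12)$. Integrating (3.4) from $t_1$ gives $\int_{1/2}^1\|\dot\xi\|^2\le M\|\xi(0)\|^2$. Finally, (3.3) applied to $\xi$ and its time shifts gives $\|\dot\xi(1)\|\le\exp(1)\|\dot\xi(t)\|$ for almost every $t\in(0,1)$. This proves (3.14).

Consequently there is $\delta>0$ such that, if $\|\xi\|\le\delta$ on $[0,t_2]$, then (3.13) holds almost everywhere on $[1,t_2]$. In that case

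$$\|\xi(t)\|^2\le\frac ba\exp\Big(2-\frac\sigma b(t-1)\Big)\|\xi(0)\|^2\quad\text{on }[0,t_2].$$

For small $\xi(0)$ the right side stays below $\delta^2$, so the estimate persists for all time. □

## 4 Linear convergence and the necessity of stability

We retain (3.1) and take $H$ finite-dimensional. Thus $Y=\partial h(0)\cap S^\perp$. We use the chain rule $\partial h_S=P\,\partial h$ on $S$, which is valid if $h$ is polyhedral or $S$ meets $\operatorname{ri}\operatorname{dom}h$ [10, Theorem 23.9].

**Lemma 3: estimates for multipliers.** *Suppose $h$ is polyhedral or (1.14) holds. Then multipliers are calm at $(0,\tilde y)$ for every $\tilde y\in Y$, with constants independent of $\tilde y$, and uniformly calm in the polyhedral case. Furthermore there are $\kappa_1,\delta_1>0$ with*

$$\operatorname{dist}(y,Y)\le\kappa_1(\|z\|+\|v\|)\quad\text{when } v+y\in T(z),\ \|z\|\le\delta_1. \tag{4.1}$$

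**Proof.** Let $h$ be polyhedral. For $w\in S$ put $\Pi(w)=\operatorname{argmin}\{h^*(p)\mid Pp=w\}$. If $Pp=w$ and $x\in\operatorname{dom}h_S$, then $h^*(p)\ge\langle w,x\rangle-h(x)$, with equality exactly when $p\in\partial h(x)$. By the chain rule, therefore,

$$\Pi(w)=\{p\in\partial h(x)\mid Pp=w\}\ne\emptyset\quad\text{when } w\in\partial h_S(x).$$

In particular $\Pi(0)=Y$. The minimization defining $\Pi(w)$ is a linear program with $w$ in its right side. Solution sets of such programs are Lipschitz in the Hausdorff distance wherever they are nonempty [14]; let $\kappa_0$ be the constant.

Given $v\in T_S(x)$ and $\tilde y\in Y$, choose $p\in\Pi(v-PF(x))$ with $\|p-\tilde y\|\le\kappa_0(\|v\|+\|x\|)$. Then $y=P^\perp(p+F(x))$ satisfies (1.12) with $\kappa=\kappa_0+1$.

Next, $\partial h(z)\subset\partial h(0)$ for $z$ near $0$. For such $z$, the relation $v+y\in T(z)$ implies $\operatorname{dist}(y,\partial h(0))\le\|v\|+\|z\|$. By Hoffman's bound [9], the distance to a nonempty intersection of two polyhedra is at most a constant times the sum of the distances to them. Applied to $\partial h(0)$ and $S^\perp$, this gives (4.1).

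Now assume (1.14). Then $0$ is isolated in the convex set $Y$, so $Y=\{0\}$. Any $\eta\in S^\perp$ with $\langle\eta,\cdot\rangle\le0$ on $\operatorname{dom}h$ lies in $Y$, because $h\ge h(0)$. Hence $0$ is interior to $P^\perp(\operatorname{dom}h)$ in $S^\perp$. This validates the chain rule. It also provides $\delta_1>0$ and finitely many $z_i\in\operatorname{dom}h$ with $\max_i\langle\eta,z_i\rangle\ge2\delta_1\|\eta\|$ for all $\eta\in S^\perp$.

For $p\in\partial h(z)$ we have $\langle p,z_i-z\rangle\le h(z_i)$. If $\|P^\perp z\|\le\delta_1$, it follows that

$$\delta_1\|P^\perp p\|\le\max_i\big\{h(z_i)+\|Pp\|\,\|z_i-z\|\big\}.$$

On any bounded set of such $z$, then, $v+y\in T(z)$ implies $\|y\|\le M(1+\|v\|)$. Since $\operatorname{gph}T$ is closed and $Y=\{0\}$, this forces $y\to0$ as $(z,v)\to0$. Using (1.14) when $\|z\|+\|v\|$ is small, and the preceding bound otherwise, we get $\|y\|\le M'(\|z\|+\|v\|)$ on that set. Both calmness and (4.1) follow. □

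**Proof of Theorem 3.** The claims about calmness are in Lemma 3.

*Sufficiency in* (a) *and* (b). Apply Theorem 4 with $X=\{0\}$ and a constant $\kappa$ valid for all $\tilde y\in Y$. Subtracting $\langle\tilde y,\cdot\rangle$ from $h$ preserves (3.1) and leaves $h_S$ and the flow unchanged. So (3.10) also holds with $y-\tilde y$ in place of $y$ on its left side, for the same $V$ and $e_0$.

Let $r>\max\{2e_0,e+1\}$ and $\|(x^0,y^0)\|_{r,e}\le\delta$, so that $E^0\le\delta^2/2$. By (3.12) and the induction following it, a small $\delta$ independent of $r$ ensures (3.11) and $\|\hat x^\nu\|\le\delta_1$ at every iteration. Put

$$\hat E^\nu=V(x^\nu)+\frac{\operatorname{dist}(y^\nu,Y)^2}{2r\tau},\qquad\text{so that}\qquad\frac\varepsilon2\Delta^\nu\le\hat E^\nu\le\frac12\Delta^\nu.$$

Take $\tilde y$ to be the point of $Y$ nearest to $y^\nu$. The derivation of (2.4) gives

$$r(\hat E^\nu-\hat E^{\nu+1})\ge R,\qquad R=\frac\varepsilon{16}\|x\|^2+\|u\|^2+\frac{\|v\|^2}{4r}. \tag{4.2}$$

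On the other hand, (2.2) and (4.1) give

$$\operatorname{dist}(y^{\nu+1},Y)\le\kappa_1(\|x\|+\|u\|+\|v\|)+e\|u\|.$$

As $r,\tau\ge1$, there is $\lambda>0$ independent of $r$ with $\lambda\hat E^{\nu+1}\le R$. Therefore $\hat E^{\nu+1}\le\frac r{r+\lambda}\hat E^\nu$, which proves (1.13) with $K=1/\varepsilon$.

*Part* (c). Again choose $\kappa$ to be valid throughout $Y$. The sequences in question satisfy (4.2) and have $\hat x^\nu\to0$. The argument just given thus applies from some iteration on, with $\lambda$ allowed to depend on $r$ and $e$. So $\hat E^\nu$ decays geometrically. Then so do $\|x^\nu\|$ and $\|y^{\nu+1}-y^\nu\|=\tau\|u\|\le\tau(r\hat E^\nu)^{1/2}$.

*Necessity of (1.14) in* (b). Fix a large $r$ and an $n$ with $K(r/(r+\lambda))^n\le\frac14$. For small $\pi^0=(x^0,y^0)$, (1.13) gives $\|\pi^n\|_{r,e}\le\frac12\|\pi^0\|_{r,e}$. The iteration mapping is Lipschitz, so

$$\|\pi^0\|_{r,e}\le2\|\pi^n-\pi^0\|_{r,e}\le M\|\pi^1-\pi^0\|_{r,e}.$$

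Given $v+y\in T(x+u)$ with all four vectors small, start from $\pi^0=(x+v/r,\,y+ru)$. Then $\hat x^0=x+u$ and $\pi^1-\pi^0=(-v/r,-\tau u)$. Hence $\|y\|\le M'(\|u\|+\|v\|)$, which implies (1.14).

*Necessity of stability.* In both (a) and (b), multipliers are now known to be calm. Let $\xi$ be the trajectory of (1.10) from $\xi_0\in\operatorname{dom}h_S$, where $\|\xi_0\|\le\delta$. Fix $t>0$ and a calmness constant $\kappa$ valid along $\xi$ on $[0,t]$. Run the algorithm from $(\xi_0,0)$ with $r=n/t$, for $n$ large, and set

$$\phi_\nu=\tfrac12\|x^\nu-\xi(\nu/r)\|^2+\frac{\|y^\nu\|^2}{2r\tau},\qquad\psi_\nu=\int_{\nu/r}^{(\nu+1)/r}q^2.$$

Apply Lemma 2 to (2.2) with $s=0$, and use (2.3). With $d=x^{\nu+1}-\xi$, this gives

$$\phi_{\nu+1}-\phi_\nu\le\int_{\nu/r}^{(\nu+1)/r}\Big[\|d\|^2+\Big(1-\frac{r+e}2\Big)\|u\|^2+\kappa q\|u\|+\frac{q^2}r\Big].$$

For $r>4$, the two terms containing $u$ total at most $\kappa^2q^2/r$. Also $\|d\|^2\le4\phi_{\nu+1}+2\psi_\nu/r$. Thus $(1-4/r)\phi_{\nu+1}\le\phi_\nu+(\kappa^2+2)\psi_\nu/r$. Since $\phi_0=0$,

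$$\phi_n\le\Big(1-\frac{4t}n\Big)^{-n}\frac{(\kappa^2+2)t}n\int_0^tq^2\longrightarrow0.$$

So $x^n\to\xi(t)$, and (1.13) yields $\|\Phi_t\xi_0\|^2\le K\exp(-\lambda t)\|\xi_0\|^2$. By (3.3), this extends to all $\xi_0\in D$ with $\|\xi_0\|<\delta$. □

Two examples show that neither calmness nor the exponential rate can simply be dropped from Theorem 2.

**Example 1: failure without calm multipliers.** Let $H=\mathbb R^2$, $S=\mathbb R\times\{0\}$, $F(z)=(-z_1,0)$ and $h=\delta_C$, where $C=\{z\mid z_2\ge z_1^4\}$. The pair $(0,0)$ solves (1.1). Since $D=\{0\}$, global exponential stability is trivial. For $r>1$, the solution $z$ of (1.2) satisfies

$$(r-1+4mz_1^2)z_1=rx^\nu,\qquad m=rz_2-y^\nu\ge0.$$

If $x^0\ne0$, then $x^\nu\ne0$ for all $\nu$. Suppose $(x^\nu,y^\nu)$ converged. Then $z_2\to0$ by (1.3), so $x^{\nu+1}=z_1\to0$ with $m$ bounded. But then $x^{\nu+1}/x^\nu\to r/(r-1)>1$, a contradiction. Convergence thus fails for all $r>\max\{1,e\}$.

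**Example 2: failure under mere asymptotic stability.** Regard $H=\mathbb C^2$ as a real space, with $S=\mathbb C\times\{0\}$ and $h=0$. Let

$$F(x,u)=(\chi(|x|)x+iu,\ x),$$

where $\chi(0)=0$, $\chi(s)=1$ for $s\ge1$, and

$$\chi(s)=s\exp(i\vartheta(s)),\qquad\vartheta(s)=\tfrac\pi2(1-s)\sin^2(\log s)\qquad(0<s\le1).$$

Both $\chi$ and $F$ are Lipschitz. The flow has $\frac d{dt}|\xi|=-|\xi|\operatorname{Re}\chi(|\xi|)<0$ for $\xi\ne0$, so $0$ is globally asymptotically stable.

Fix any $r>e\ge0$. For small $\theta>0$ and $s>0$, put

$$\zeta=\exp(-i\theta),\qquad y^0=\frac{\tau s}{\tau-r(1-\zeta)},\qquad u^0=\frac{(1-\zeta)y^0}\tau.$$

Substitution shows that $x^\nu=\zeta^{\nu-1}s$, $y^\nu=\zeta^\nu y^0$ and $\hat x^\nu=\zeta^\nu(s,u^0)$ satisfy (1.2)–(1.3) exactly when $\chi(s)$ equals

$$\Gamma(\theta)=-r(1-\bar\zeta)-\frac{i(1-\zeta)}{\tau-r(1-\zeta)}=\theta\Big(\frac1\tau+ir\Big)+O(\theta^2).$$

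As $\theta\downarrow0$, $\arg\Gamma(\theta)$ tends to a point of $(0,\pi/2)$, whereas $\vartheta(|\Gamma(\theta)|)$ has lower limit $0$ and upper limit $\pi/2$. The two therefore coincide for arbitrarily small $\theta$. Taking $s=|\Gamma(\theta)|$ gives nonconvergent sequences of iterates arbitrarily near the solution.

## 5 Applications to splitting and stochastic decomposition

**Splitting with polyhedral constraints.** Consider $0\in\sum_{j=1}^m(F_j+N_{C_j})(w)$ in a Euclidean space, with $F_j$ Lipschitz and $C_j$ convex polyhedra. As in [17, Section 4], this is a linkage problem with $S$ the diagonal of the $m$-fold product. The linked flow is

$$-\dot w\in\frac1m\sum_{j=1}^mF_j(w)+N_{C_1\cap\dots\cap C_m}(w).$$

By the chain rule, every equilibrium has a multiplier. If an equilibrium is globally exponentially stable, Theorems 1–3 give R-linear convergence from every starting point, for each fixed $e$ and all large $r$. The stability hypothesis concerns only the sum of the $F_j$ on the common feasible set.

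**Linkage of coordinates.** Let $H=\mathbb R^n$ with inner product $\sum_ip_iz_iz_i'$, where $p_i>0$. Partition the indices into cells, and let $S$ consist of the vectors that are constant on each cell. This covers multistage stochastic variational inequalities with finitely many scenarios [19]. There a cell collects the copies of one decision variable over scenarios that cannot yet be distinguished, and the algorithm with $e=0$ is progressive hedging.

**Theorem 5: convergence under diagonal dominance.** *In this setting let $T=F+N_C$, with $F$ Lipschitz and $C$ a product of closed intervals that meets $S$. Suppose $(\bar x,\bar y)$ solves (1.1) and, for some $\lambda>0$,*

$$(x_i-\bar x_i)\big(F_i(x)-F_i(\bar x)\big)\ge\lambda(x_i-\bar x_i)^2\quad\text{when } x\in C\cap S,\ |x_i-\bar x_i|=\|x-\bar x\|_\infty. \tag{5.1}$$

*Then there is $e_0$ such that, whenever $r>e\ge0$ and $r+e>2e_0$, the algorithm converges R-linearly from every starting point to a solution with first component $\bar x$. Such a pair $(\bar x,\bar y)$ exists in particular if $F$ is also $\mathcal C^1$ and*

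$$\partial_iF_i-\sum_{j\ne i}|\partial_jF_i|\ge\lambda\quad\text{everywhere, for all } i. \tag{5.2}$$

**Proof.** The projection $P$ takes weighted averages over cells, and $x_i-\bar x_i$ is constant on each cell. So (5.1) holds for $PF$ as well. The set $C\cap S$ is a box in the cell values, so normals $n$ at $x$ and $\bar n$ at $\bar x$, taken in $S$, satisfy $(n_i-\bar n_i)(x_i-\bar x_i)\ge0$ for every $i$. Along the flow, for almost every $t$ and any maximizing index $i$, it follows that

$$\frac d{dt}\tfrac12\|\xi-\bar x\|_\infty^2=(\xi_i-\bar x_i)\dot\xi_i\le-\lambda\|\xi-\bar x\|_\infty^2.$$

Thus $\bar x$ is globally exponentially stable, and Theorems 1–3 apply.

Under (5.2), integrating the Jacobian along segments gives (5.1) with any point of $C\cap S$ in place of $\bar x$. The same calculation then shows that the mappings $\Phi_t$, $t>0$, are strict contractions of $C\cap S$ in $\|\cdot\|_\infty$. Since they commute, they have a common fixed point $\bar x$. It satisfies $0\in T_S(\bar x)$, and the chain rule supplies $\bar y$. □

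In the stochastic case the Jacobian is block diagonal, so (5.2) can be checked one scenario at a time.

**Example 3: beyond semimonotonicity and quadratic Lyapunov functions.** Define $G:\mathbb R^2\to\mathbb R^2$ by

$$G_i(w)=w_i-40\,\operatorname{sgn}(w_i)\min\{|w_i|,\ \|w\|_\infty-|w_i|\}.$$

This mapping is Lipschitz, odd and positively homogeneous. Let $S$ be the diagonal of $\mathbb R^2\times\mathbb R^2$, let $F(z_1,z_2)=(G(z_1),G(z_2))$, and let $C$ be any box with $0$ in its interior. Then (5.1) holds at $\bar x=0$ with $\lambda=1$. The pair $(0,0)$ is the only solution, and Theorem 5 gives global linear convergence to it.

For $w=(2,1)$ and $w'=(10,9)$ we have $G(w)=(2,-39)$ and $G(w')=(10,-31)$. Hence

$$\langle G(w),w\rangle=-7\|w\|^2,\qquad\langle G(w'),w'\rangle=-179<-\tfrac16\|G(w')\|^2.$$

Test (1.5) at $t(w,-w)$, where $v=0$, and at $t(w',w')$, where $u=0$, for small $t>0$. The first test requires $\mu\ge7$ and the second $\rho>1/6$. Thus $\mu\rho>1$ in every neighborhood of the solution. Neither the theorem of [17] nor the semimonotone theory of [8] applies, whatever the parameters.

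Nor can $V$ in Definition 1 be quadratic. If it were, (1.7) with $u=0$ and $r\to\infty$ would give a positive definite matrix $B$ with $\langle BG(\cdot),\cdot\rangle\ge0$ near $0$, and hence everywhere. The mapping $G$ commutes with the eight signed permutation matrices $R$, so each $R^{\mathsf T}BR$ would have the same property. Their average is a positive multiple of $I$, which contradicts $\langle G(w),w\rangle<0$.
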